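\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\A{\mathcal{A}}
\def\CC{\mathcal{C}}
\def\E{\mathcal{E}}
\def\PP{\mathcal{P}}
\def\HH{\mathcal{H}^s_\infty}
\def\eps{\epsilon}
\DeclareMathOperator{\Leb}{Leb}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Bowen's equation for initial sets]{Bowen's equation for the Hausdorff dimension of initial sets of hyperbolic control systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how large a set of initial states can be kept in a given region when the data rate is below its critical value. The system is a $C^2$ discrete-time system on $\R^d$ with invertible state derivative, and the region is an isolating neighborhood of a uniformly hyperbolic set. Under a rank condition on pairs of trajectories, the supremum of the Hausdorff dimensions of the sets with invariance entropy at most $R$ is the root of a Bowen's equation $\PP(s)+R=0$, where $\PP$ is a singular value pressure. Conformality is not assumed. The rank condition holds after almost every polynomial perturbation of degree at most $8d$, even with one input, and the formula can fail without it. A version with potentials gives a variational principle, over ergodic measures, for the least BS invariance dimension of sets of a given Hausdorff dimension.
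\end{abstract}
\keywords{Control systems; Bowen's equation; Hausdorff dimension; Data rate; BS invariance dimension; Variational principle}
\subjclass[2020]{37C45, 37D35, 93C10, 93C55, 94A17}
\maketitle

\section{Introduction}

Topological entropy \cite{akm65} counts the orbit segments that a dynamical system can produce. Bowen \cite{b73} saw that it can be constructed in the same way as Hausdorff dimension, and Pesin and Pitskel \cite{pp84} did this for topological pressure. For conformal repellers the analogy becomes a formula: by the work of Bowen \cite{b79} and Ruelle \cite{r82}, the Hausdorff dimension is the zero of $s\mapsto P(-s\log\|Df\|)$. Barreira and Schmeling \cite{bs00} replaced $\log\|Df\|$ by an arbitrary positive potential and obtained what is now called BS dimension.

In control theory, entropy measures the information needed to keep a set $K$ of initial states inside a region $Q$. This began with the topological feedback entropy of Nair et al.\ \cite{nemm04} and the invariance entropy $h_{inv}(K,Q)$ of Colonius and Kawan \cite{ck09}. Invariance pressure was introduced in \cite{csc19}, dimension-type versions in \cite{hz18,zh19}, and a variational principle on subsets in \cite{whs19}. Yang, Chen, Yang and Zhou \cite{ycyz23} then defined induced invariance pressure and BS invariance dimension with respect to an invariant partition. They proved that both are roots of Bowen's equations. For clopen partitions they also expressed the BS invariance dimension of a compact set as a supremum over Borel probability measures.

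The roots in \cite{ycyz23} are again quantities of entropy type. The classical equation does more, since it computes a geometric dimension from the dynamics. The present paper gives an equation of this kind for control systems. It answers the following question.

\begin{quote}
Suppose that the data rate $R$ is too small to keep any set of positive volume in $Q$. How large, in Hausdorff dimension, is the best set that can still be kept in $Q$?
\end{quote}

Throughout, $\varSigma$ denotes a system
\begin{equation}\label{sys}
x_{n+1}=F(x_n,u_n),\qquad u_n\in U.
\end{equation}
The \emph{standing assumptions} are that $F:\R^d\times\R^m\to\R^d$ is $C^2$, that the non-empty compact set $U\subset\R^m$ is the closure of its interior, and that $D_xF$ is invertible on $Q\times U$, where $Q\subset\R^d$ is compact.

Precise definitions of the following notions are in section 2. The set $Q$ is a \emph{hyperbolic block} if the complete trajectories in $Q$ avoid its boundary and are uniformly hyperbolic, with stable dimension $d_-\ge0$ and unstable dimension $d_+\geq1$. The system is \emph{regular} if, for a dense set of control words, the linearization along each trajectory is controllable. It is \emph{two-point regular} if this also holds for pairs of distinct trajectories driven by the same word.

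Let $\E$ be the set of ergodic shift-invariant measures on the space of complete control-trajectory pairs in $Q$. Each $\mu\in\E$ has Lyapunov exponents $\lambda_1\le\dots\le\lambda_d$ and a fibre entropy $h(\mu)$, which is the entropy of the trajectory given the control. For $s\in[0,d]$ and $g\in C(U,\R)$ put
\begin{align*}
\Lambda_s(\mu)&=\lambda_1^++\dots+\lambda^+_{\lfloor s\rfloor}+(s-\lfloor s\rfloor)\lambda^+_{\lfloor s\rfloor+1},\\
\PP(s,g)&=\sup_{\mu\in\E}\Big\{h(\mu)+\int g\,d\mu-\Lambda_s(\mu)\Big\},
\end{align*}
where $\lambda^+=\max\{\lambda,0\}$. We write $P_{inv}$ for invariance pressure, $P$ for Pesin-Pitskel invariance pressure and $\dim^{BS}$ for BS invariance dimension. None of them refers to a partition.

\begin{thm}\label{thmA}
Let $Q$ be a hyperbolic block of $\varSigma$. Assume one of the following:
\begin{enumerate}
\item[(a)] $\varSigma$ is two-point regular on $Q$;
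\item[(b)] $\varSigma$ is regular on $Q$, and each $\mu\in\E$ with $h(\mu)>0$ has all its positive exponents equal (for instance, $d_+=1$).
\end{enumerate}
Let $g\in C(U,\R)$ with $g\ge0$. If $\PP(d,g)\le0$, then
\begin{multline*}
\sup\{\dim_HK: K\subset Q\text{ compact},\ P_{inv}(-g,K,Q)\le0\}\\
=\max\{\dim_HZ: Z\subset Q,\ P(-g,Z,Q)\le0\},
\end{multline*}
and this number is the unique root $s\in[d_-,d]$ of the equation
$$\PP(s,g)=0.$$
If $\PP(d,g)>0$, then $P_{inv}(-g,K,Q)\le0$ for some compact set $K$ of positive volume.
\end{thm}

For a constant $g=R$, the constraint on $K$ is $h_{inv}(K,Q)\le R$ and the equation is $\PP(s,0)+R=0$. The critical rate is $-\PP(d,0)$. Below it, the rate $R$ is added to the entropy that the dynamics provides, and the sum is spent on the unstable directions, the weakest first. The choice $g=\beta\psi$ leads to a variational principle over invariant measures.

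\begin{thm}\label{thmB}
Let $\varSigma$ and $Q$ be as in Theorem \ref{thmA}, let $\psi\in C(U,\R)$ with $\psi>0$, and let $0<s\le d$. Then
$$\inf\{\dim^{BS}(\psi,Z,Q): Z\subset Q,\ \dim_HZ\ge s\}=\inf_{\mu\in\E}\frac{(\Lambda_s(\mu)-h(\mu))^+}{\int\psi\,d\mu}.$$
For $\psi=1$, this is also the infimum of $h_{inv}(K,Q)$ over compact sets with $\dim_HK\ge s$. For $s=d$, the infima may be restricted to compact sets of positive volume.
\end{thm}

The main work is to construct large sets. This part does not need uniform hyperbolicity.

\begin{thm}\label{thmC}
Let $\varSigma$ be regular on $Q$. Let $\mu\in\E$ have a positive exponent and no zero exponent, and suppose that the trajectories in its support lie in $\operatorname{int}Q$. If $h(\mu)>0$ and $\mu$ has two different positive exponents, suppose also that $\varSigma$ is two-point regular on $Q$. Let $g\in C(U,\R)$ with $g\ge0$, and let $s\in[0,d]$ satisfy
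$$\Lambda_s(\mu)<h(\mu)+\int g\,d\mu\qquad\text{or}\qquad\Lambda_s(\mu)=0.$$
Then there is a non-empty compact set $K\subset Q$ with $P_{inv}(-g,K,Q)\le0$ and $\dim_HK\ge s$. If $s=d$, then $K$ can be chosen with positive volume.
\end{thm}

Regularity alone does not suffice for Theorem \ref{thmA}; see Example \ref{exfail}. However, two-point regularity is typical, however few inputs there are.

\begin{thm}\label{thmD}
Let $d,m\ge1$ and $F\in C^2(\R^d\times\R^m,\R^d)$. For Lebesgue almost every polynomial map $\Delta:\R^d\times\R^m\to\R^d$ of degree at most $8d$, the system given by $F+\Delta$ is two-point regular on every compact set $Q$ such that $D_x(F+\Delta)$ is invertible on $Q\times U$.
\end{thm}

The closest earlier results concern the two ends of the range of rates. For initial sets of positive volume, Da Silva and Kawan \cite{dk16} computed the invariance entropy of hyperbolic control sets in continuous time, where no fibre entropy occurs. For a class of isolated hyperbolic sets in discrete time, Kawan \cite{k20} proved the lower bound $\inf_\mu(\Lambda_d(\mu)-h(\mu))$ and showed that it is tight in two extreme cases. This expression is the case $s=d$, $\psi=1$ of Theorem \ref{thmB}. The upper bound for $h_{inv}(K,Q)$ by the box dimension of $K$ times a Lipschitz constant \cite{ck09} goes in the direction opposite to ours.

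At rate zero and without control, the root is the singularity dimension of a non-conformal repeller. It bounds the dimension from above, by Falconer \cite{f94}, Zhang \cite{z97} and Feng and Simon \cite{fs1}. Equality holds for randomly perturbed self-affine sets by Jordan, Pollicott and Simon \cite{jps07}, for typical members of certain nonlinear families by Feng and Simon \cite{fs2}, and for generic surface repellers by Li, Pan, Tong and Xu \cite{lptx26}. We know of no earlier formula for the rates in between.

Our sets come from a random tree code whose branches are all small perturbations of one periodic control. Attaching independent perturbations to a tree and estimating energies is the method of \cite{jps07}. The new difficulty is that exponentially many trajectories must share each control, because otherwise the fibre entropy would be paid for in data rate. Their perturbations are therefore not independent, and this is where two-point regularity is used. Non-degeneracy of the two-point motion has a similar role in the work of Ledrappier and Young \cite{ly88} on random maps. We also use Katok's horseshoe construction \cite{kat80,km95}, with control of all the exponents as in Cao, Pesin and Zhao \cite{cpz19}.

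Section 2 contains the definitions, some examples and the proof of Theorem \ref{thmD}. Section 3 bounds the dimension from above. In section 4 we build the random code, prove Theorems \ref{thmC}, \ref{thmA} and \ref{thmB}, and return to invariant partitions.

\section{The setup of hyperbolic control systems}

This section fixes the invariance pressures in subsection 2.1 and the dynamical notions in subsection 2.2. Regularity is treated in subsection 2.3.

\subsection{Invariance pressures on subsets}
Let $\phi(n,x,\omega)$ be the solution of \eqref{sys} with initial state $x$ and control $\omega=(\omega_0,\omega_1,\dots)$. Write $F_u=F(\cdot,u)$. For $\varphi\in C(U,\R)$ put $S_n\varphi(\omega)=\sum_{j=0}^{n-1}\varphi(\omega_j)$, and let
$$Q_n(\omega)=\{x:\phi(j,x,\omega)\in Q\text{ for }0\le j\le n\}.$$
The \emph{invariance pressure} of $Z\subset Q$ is
$$P_{inv}(\varphi,Z,Q)=\limsup_{n\to\infty}\frac1n\log\inf_{\mathcal S}\sum_{\omega\in\mathcal S}e^{S_n\varphi(\omega)},$$
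where $\mathcal S\subset U^n$ runs over the finite or countable sets with $Z\subset\bigcup_{\omega\in\mathcal S}Q_n(\omega)$, and $\inf\emptyset=\infty$. We set $h_{inv}(Z,Q)=P_{inv}(0,Z,Q)$.

In the manner of \cite{hz18,zh19}, let
$$\mathcal M(\varphi,Z)=\lim_{N\to\infty}\inf\Big\{\sum_ie^{S_{n_i}\varphi(\omega^i)}: n_i\ge N,\ Z\subset\bigcup_iQ_{n_i}(\omega^i)\Big\},$$
with finite or countable families. For $\psi>0$ define
\begin{align*}
P(\varphi,Z,Q)&=\inf\{\lambda:\mathcal M(\varphi-\lambda,Z)=0\},\\
\dim^{BS}(\psi,Z,Q)&=\inf\{\beta:\mathcal M(-\beta\psi,Z)=0\}.
\end{align*}
Clearly $P\le P_{inv}$, and $P$ of a countable union is the supremum over its members. Since $\mathcal M$ is monotone in $\varphi$ and $\psi$ lies between two positive constants,
\begin{equation}\label{bs}
\dim^{BS}(\psi,Z,Q)\le\beta\iff P(-\beta\psi,Z,Q)\le0.
\end{equation}

\begin{rem}\label{rempart}
Let $Q'\subset Q$ be compact and controlled invariant. An invariant partition $\CC$ of $Q'$ consists of a finite Borel partition, a time $\tau$ and, for each atom, a word in $U^\tau$ that keeps the atom in $Q'$ for $\tau$ steps. This defines a feedback. A cylinder of length $n$ is the set of points whose closed-loop trajectories visit prescribed atoms at the times $0,\tau,\dots,(n-1)\tau$. The quantities $P_{\CC}$ and $\dim_{\CC}^{BS}$ of \cite{ycyz23} are defined as above, using covers by cylinders. Each cylinder lies in $Q_{n\tau}(\omega)$ for its own control word $\omega$. Hence $P\le P_{\CC}$ and $\dim^{BS}\le\dim^{BS}_{\CC}$, so our upper bounds for Hausdorff dimension apply to every invariant partition.
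\end{rem}

\subsection{Hyperbolic blocks and fibre entropy}
Let $\Omega=U^{\Z}\times Q^{\Z}$, with a metric for the product topology and with the shift $\sigma$. Its points are written $p=(\omega,(x_j))$. Functions on $U$ are regarded as functions of $\omega_0$, and partitions of $Q$ as partitions according to $x_0$. Put
$$L=\{p\in\Omega:x_{j+1}=F(x_j,\omega_j)\text{ for all }j\in\Z\},\qquad A^n(p)=D_x\phi(n,x_0,\omega).$$
Then $\E$ is the set of ergodic measures of $(L,\sigma)$, and the Lyapunov exponents are those of the cocycle $A^n$.

\begin{df}
The set $Q$ is a \emph{hyperbolic block} if $L\neq\emptyset$, if $x_0\in\operatorname{int}Q$ for all $p\in L$, and if there is a continuous $A^n$-invariant splitting $\R^d=E^-(p)\oplus E^+(p)$ over $L$, of constant dimensions $d_-\ge0$ and $d_+\ge1$, such that $\|A^n|_{E^-}\|$ and $\|(A^n|_{E^+})^{-1}\|$ tend to $0$ uniformly on $L$.
\end{df}

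Let $\mu$ be an invariant measure on $L$, and let $\mathcal F$ be the $\sigma$-algebra generated by $\omega$. Denote the conditional measures by $\mu_\omega$. For a finite Borel partition $\A$ of $Q$ write $\A^n=\bigvee_{j=0}^{n-1}\sigma^{-j}\A$. The \emph{fibre entropy} is
$$h(\mu)=\sup_{\A}h(\mu,\A),\qquad h(\mu,\A)=\lim_{n\to\infty}\frac1nH_\mu(\A^n\mid\mathcal F).$$
We use the following standard facts \cite{lw77,bog92,dow11}. The supremum may be restricted to partitions with $\mu$-null boundaries. The number $h(\mu)$ is the average of the fibre entropies of the ergodic components. It is at most $d\log^+\max_u\operatorname{Lip}(F_u|_Q)$. If $\mu$ is ergodic, then
\begin{equation}\label{smb}
-\frac1n\log\mu_\omega(\A^n(p))\to h(\mu,\A)\quad\text{for $\mu$-a.e. }p.
\end{equation}

On a hyperbolic block, each $\mu\in\E$ has $d_-$ negative and $d_+$ positive exponents. The positive ones lie in a fixed compact subset of $(0,\infty)$. So $\PP(\cdot,g)$ is finite and Lipschitz, constant on $[0,d_-]$, and strictly decreasing on $[d_-,d]$. If $g\ge0$, then $\PP(d_-,g)\ge0$. This gives the existence and uniqueness of the root in Theorem \ref{thmA}. We denote the root by $s(g)$, and put $s(g)=d$ when $\PP(d,g)>0$.

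\subsection{Regular systems}

\begin{df}
A word $w\in U^T$ is \emph{regular} if $D_w\phi(T,x,w)$ has rank $d$ for all $x\in Q_T(w)$. It is \emph{two-point regular} if, in addition,
\begin{equation}\label{rank}
\operatorname{rank}D_w\big(\phi(T,x,w),\phi(T,y,w)\big)=2d
\end{equation}
for all $x,y\in Q_T(w)$ with $\phi(T,x,w)\ne\phi(T,y,w)$. The system is \emph{regular} (\emph{two-point regular}) on $Q$ if, for some $T\geq1$, the regular (two-point regular) words are dense in $U^T$.
\end{df}

Regular words are a version of the universal nonsingular controls of \cite{sw98}. For $\kappa>0$, let $\mathcal R_\kappa$ be the set of regular words that satisfy \eqref{rank} whenever $x,y\in Q_T(w)$ and $|\phi(T,x,w)-\phi(T,y,w)|\ge\kappa$. Both $\mathcal R_\kappa$ and the set of regular words are open in $U^T$, since their complements are projections of compact sets.

\begin{ex}\label{exmoran}
Let $Q\subset\R$ be a union of disjoint compact intervals $I_1,\dots,I_q$. Let $f$ be smooth, and affine on $I_i$ with slope $a_i$, where $|a_i|>1$ and $Q\subset\operatorname{int}f(I_i)$. Take $F(x,u)=f(x)+u$ and $U=[-\eta,\eta]$ with $\eta$ small. Then $Q$ is a hyperbolic block, every word is regular, and $L$ is conjugate to $U^{\Z}\times\{1,\dots,q\}^{\Z}$. The equation for $g=R$ becomes
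$$|a_1|^{-s}+\dots+|a_q|^{-s}=e^{-R}.$$
\end{ex}

\begin{ex}
For the H\'enon system $F(x,y,u)=(u-x^2+by,x)$ with $b\ne0$, every word of length $2$ is regular. So condition (b) holds on each hyperbolic block with $d_+=1$.

For the non-conformal system $F(z,u)=z^2+a\bar z+u$ with $z,u\in\mathbb C$, every word of length $2$ is two-point regular. Indeed, $D_zF(z,u)-D_zF(z',u)$ is multiplication by $2(z-z')$. If $U$ is the unit disc around $c$ and $|c|$ is large, then the annulus $\frac12|c|^{1/2}\le|z|\le2|c|^{1/2}$ is a hyperbolic block with $d_+=2$.
\end{ex}

\begin{ex}\label{exfail}
Let $f$ be as in Example \ref{exmoran} with $q=2$ and $a_1=a_2=8$. Put
$$F(x,y,u)=(2x+u^1,f(y)+u^2),$$
with $U=[-\eta,\eta]^2$ and $Q=[-1,1]\times(I_1\cup I_2)$. This is a hyperbolic block and every word is regular. We have $\PP(s,0)=(1-s)\log2$ for $s\le1$, so the root for $g=0$ is $1$. However, each $Q_n(\omega)$ is covered by $O(2^{n/3})$ squares of side $2^{-n}$. Hence $P(0,Z,Q)\le0$ forces $\dim_HZ\le1/3$.
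\end{ex}

The next proof is a dimension count of the type used in embedding theory \cite{syc91}.

\begin{proof}[Proof of Theorem \ref{thmD}]
Let $T=4d$. The words $w\in U^T$ whose letters have pairwise different first coordinates contain a countable dense set. So it suffices to treat one such word.

By Hermite interpolation there are polynomials $\theta_0,\dots,\theta_{T-1}$ in the first coordinate $u^1$, of degree at most $2T-1$, with $\theta_j(w_i)=0$ and $\partial_{u^1}\theta_j(w_i)=\delta_{ij}$. For a tuple $\zeta=(\zeta_j)_{j<T}$ of affine self-maps of $\R^d$ put
$$\Delta_\zeta(x,u)=\sum_{j<T}\theta_j(u)\zeta_j(x).$$
These maps form a linear subspace of the polynomial maps of degree at most $8d$. Call $\Delta$ \emph{bad} if, for $F+\Delta$, one of the two rank conditions at $w$ fails along trajectories on which the state derivative is invertible. The bad set is $\sigma$-compact. By Fubini's theorem it is enough to show, for an arbitrary $F$, that $\Delta_\zeta$ is bad only for a null set of $\zeta$.

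The trajectories $x_j,y_j$ of $x,y$ under $w$ do not depend on $\zeta$, and neither do the state derivatives along them. Let $O$ be the open set of pairs $(x,y)$ for which these derivatives are invertible and $x_T\ne y_T$. On $O$ we have $x_j\ne y_j$ for all $j\le T$.

If \eqref{rank} fails at $(x,y)\in O$, then some unit covector $(\alpha,\alpha')$ annihilates the image of the derivative. Pull $\alpha,\alpha'$ back along the two trajectories to covectors $\alpha_j,\alpha_j'$ at time $j+1$. Then for all $j<T$,
$$\alpha_j\big(\partial_{u^1}F(x_j,w_j)+\zeta_j(x_j)\big)+\alpha_j'\big(\partial_{u^1}F(y_j,w_j)+\zeta_j(y_j)\big)=0.$$
These are $T$ equations of class $C^1$ on $O\times S^{2d-1}\times\{\zeta\}$. The $j$th one involves $\zeta$ only through $\zeta_j$. Its derivative in $\zeta_j$ is non-zero, because $(\alpha_j,\alpha_j')\ne0$ and $x_j\ne y_j$. So the solutions form a $C^1$ submanifold of codimension $4d$. Since $O\times S^{2d-1}$ has dimension $4d-1$, its projection to the space of $\zeta$ is null.

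The same argument with one trajectory, where the corresponding dimension is $2d-1$, handles the other rank condition.
\end{proof}

\section{An upper bound for the Hausdorff dimension}

In this section $Q$ is a hyperbolic block and $d_-<s\le d$. No regularity is needed. We estimate the Hausdorff content $\HH$ of Bowen balls in subsection 3.1, and that of $Q_n(\omega)$ in subsection 3.2.

\subsection{The Hausdorff content of Bowen balls}
Fix $N_0$ such that $\|A^N|_{E^-}\|$ and $\|(A^N|_{E^+})^{-1}\|$ are at most $1/4$ for all $N\ge N_0$. For such $N$ and $q\in L$, let $4\le\alpha_1(q)\le\dots\le\alpha_{d_+}(q)$ be the singular values of $A^N(q)|_{E^+}$. With $t=s-d_-$ and $k=\lceil t\rceil$, put
$$\Phi_N=\log\big(\alpha_1\cdots\alpha_{k-1}\alpha_k^{t-k+1}\big).$$
Extend $\Phi_N$ continuously from $L$ to $\Omega$. The functions $\Phi_N/N$ are uniformly bounded on $L$. By Oseledets' theorem, they tend to $\Lambda_s(\mu)$ almost everywhere for each $\mu\in\E$.

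Give $\R^{d_-}\times\R^{d_+}$ the norm $\|v\|=\max\{|v^-|,|v^+|\}$. For $q\in L$ choose a linear map $\Xi_q$ that sends the two factors isometrically onto $E^-(q)$ and $E^+(q)$. The norms of $\Xi_q^{\pm1}$ are uniformly bounded.

\begin{lem}\label{lin}
For each $N\ge N_0$ there is $\delta(N)>0$ with the following property. Let $p\in\Omega$. Suppose that $q,q'\in L$ are within $\delta(N)$ of $p,\sigma^Np$ respectively, and that $y,y'$ are within $\delta(N)$ of $x_0$. Then
$$v=\Xi_q^{-1}(y-y'),\qquad v'=\Xi_{q'}^{-1}\big(\phi(N,y,\omega)-\phi(N,y',\omega)\big)$$
satisfy $\|v'-Dv\|\le\frac12\|v\|$. Here $D=D^-\oplus D^+$ depends only on $q$ and $q'$, $\|D^-\|\le\frac14$, and $D^+$ has the singular values $\alpha_i(q)$.
\end{lem}

\begin{proof}
If $\delta(N)$ is small, then $\sigma^Nq$ is close to $q'$. By uniform continuity of the splitting, there is a map $\Xi'$ close to $\Xi_{q'}$ that sends the factors isometrically onto $E^-(\sigma^Nq)$ and $E^+(\sigma^Nq)$. Take $D=(\Xi')^{-1}A^N(q)\Xi_q$. The estimate follows because $D_x\phi(N,\cdot,\omega)$ is uniformly close to $A^N(q)$ on the ball of radius $\delta(N)$ around $x_0$.
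\end{proof}

Fix $\delta_0\le\delta(N_0)$ so small that, for some $c>0$,
\begin{equation}\label{inj}
|F_u(y)-F_u(y')|\ge c|y-y'|\qquad(u\in U,\ y,y'\in Q,\ |y-y'|\le2\delta_0).
\end{equation}
Two points of $L$ with the same control, whose trajectories stay $\delta_0$-close, are equal. Indeed, let $S$ be the supremum of $\|v\|$ over their differences at the times in $N_0\Z$. Lemma \ref{lin} bounds the stable parts by $\frac34S$ and the unstable parts by $\frac38S$, so $S=0$.

Let $\Omega_n$ be the set of $p\in\Omega$ with $x_{j+1}=F(x_j,\omega_j)$ for $0\le j<n$. For $p\in\Omega_n$ define
$$B_n(p)=\{y\in Q_n(\omega):|\phi(j,y,\omega)-x_j|\le\delta_0\text{ for }0\le j<n\}.$$
By compactness and the uniqueness just proved, for every $\delta>0$ there is $T_0$ such that
\begin{equation}\label{mid}
\dist(\sigma^jp,L)\le\delta,\qquad|\phi(j,y,\omega)-x_j|\le\delta
\end{equation}
whenever $p\in\Omega_n$, $y\in B_n(p)$ and $T_0\le j\le n-T_0$.

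The next lemma adapts the covering method of Douady and Oesterl\'e \cite{do80} and Zhang \cite{z97} to the presence of stable directions.

\begin{lem}\label{ball}
There is $c_0$, depending only on $d$, such that for each $N\ge N_0$ and some constant $C_N$,
$$\HH(B_n(p))\le C_N\exp\Big(\frac1N\sum_{j=0}^{n-1}\big(c_0-\Phi_N(\sigma^jp)\big)\Big)\qquad(n\ge1,\ p\in\Omega_n).$$
\end{lem}

\begin{proof}
Choose $\delta\le\delta(N)$ so small that $2\delta\|\Xi_q^{-1}\|\le1$ for all $q$, and that $\Phi_N$ differs by at most $1$ at $\delta$-close points. Take $T_0$ from \eqref{mid}. We may assume that $n$ is large.

For $\tau_0\in[T_0,T_0+N)$ put $\tau_j=\tau_0+jN$, and let $J$ be maximal with $\tau_J\le n-T_0$. Averaging over the $N$ values of $\tau_0$, we can choose it so that
\begin{equation}\label{offset}
\sum_{j<J}\Phi_N(\sigma^{\tau_j}p)\ge\frac1N\sum_{j<n}\Phi_N(\sigma^jp)-C.
\end{equation}
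In this proof, $C$ denotes constants independent of $n$ and $p$.

Choose $q_j\in L$ within $\delta$ of $\sigma^{\tau_j}p$. For $y,y'\in B_n(p)$ put
$$v_j=\Xi_{q_j}^{-1}\big(\phi(\tau_j,y,\omega)-\phi(\tau_j,y',\omega)\big).$$
Then $\|v_j\|\le1$ and $\|v_{j+1}-D_jv_j\|\le\frac12\|v_j\|$, with $D_j$ from Lemma \ref{lin}. If $|v_j^-|\le|v_j^+|$, the same holds for $v_{j+1}$. Otherwise $|v^-_{j+1}|\le\frac34|v_j^-|$. By induction,
\begin{equation}\label{cone}
\|v_j\|\le\max\{|v_0^-|,|v_j^+|\}.
\end{equation}

Put $r_J=1$ and $r_j=r_{j+1}/\alpha_k(q_j)$. First cut $B_n(p)$ into at most $Cr_0^{-d_-}$ pieces such that $|v_0^-|\le r_0$ for all pairs $y,y'$ in a piece. We refine these pieces backwards in time.

Suppose that $|v_{j+1}^+|\le r_{j+1}$ for all pairs in a piece. Then
$$4|v_j^+|\le|D_j^+v_j^+|\le r_{j+1}+\tfrac12\|v_j\|.$$
With \eqref{cone} this gives $\|v_j\|\le r_{j+1}$, and hence $|D_j^+v_j^+|\le2r_{j+1}$. So the unstable coordinates of the piece at time $\tau_j$ lie in an ellipsoid with semi-axes $2r_{j+1}/\alpha_i(q_j)$. We can therefore cut the piece into at most
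$$C_0\prod_{i<k}\frac{\alpha_k(q_j)}{\alpha_i(q_j)}=C_0\,\alpha_k(q_j)^te^{-\Phi_N(q_j)}$$
pieces on which $|v_j^+|\le r_j$, where $C_0\ge1$ depends only on $d$.

After $J$ steps there are at most $Cr_0^{-s}C_0^J\exp(-\sum_{j<J}\Phi_N(q_j))$ pieces, and $\|v_0\|\le r_0$ on each. By \eqref{inj} and $\tau_0<T_0+N$, each piece has diameter at most $Cr_0$. Now \eqref{offset} gives the lemma with $c_0=1+\log C_0$.
\end{proof}

\subsection{From Bowen balls to pressure}

\begin{prop}\label{content}
For every $g\in C(U,\R)$,
$$\limsup_{n\to\infty}\frac1n\log\sup_{\omega\in U^n}e^{S_ng(\omega)}\HH(Q_n(\omega))\le\PP(s,g).$$
\end{prop}

\begin{proof}
We use Misiurewicz's argument \cite[Theorem 9.10]{w82}, conditioned on the control. We may assume that the left side is not $-\infty$. Choose controls $\omega^n\in U^{\Z}$ that realize it along a subsequence.

Take a maximal subset of $Q_n(\omega^n)$ in which any two trajectories are more than $\delta_0$ apart at some time in $[0,n)$. Extend these trajectories arbitrarily, to obtain a finite set $E_n\subset\Omega_n$ of points with control $\omega^n$. The sets $B_n(p)$, $p\in E_n$, cover $Q_n(\omega^n)$. Let $\nu_n$ be the probability measure on $E_n$ with weights proportional to $\HH(B_n(p))$, and let $\mu_n=\frac1n\sum_{j<n}\sigma^j_*\nu_n$. Along a further subsequence $\mu_n\to\mu$. The measure $\mu$ is invariant, and it is supported on $L$ by \eqref{mid}.

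Let $\A$ be a finite partition of $Q$ with $\mu$-null boundaries and diameter less than $\delta_0$. Then $\A^n$ separates the points of $E_n$. Hence
$$\log\HH(Q_n(\omega^n))\le H_{\nu_n}(\A^n)+\int\log\HH(B_n(p))\,d\nu_n(p).$$

Let $\mathcal B$ be a finite partition of $U^{\Z}$ with $\mu$-null boundaries. It is trivial for each $\sigma_*^j\nu_n$, because the control is deterministic under this measure. Conditional entropy is concave in the measure, so for each $l\ge1$,
\begin{align*}
\frac1nH_{\nu_n}(\A^n)&\le\frac1{nl}\sum_{j<n}H_{\sigma^j_*\nu_n}(\A^l\mid\mathcal B)+\frac{2l\log\#\A}n\\
&\le\frac1lH_{\mu_n}(\A^l\mid\mathcal B)+\frac{2l\log\#\A}n.
\end{align*}
Let $n\to\infty$, then let $\mathcal B$ increase to $\mathcal F$, and then let $l\to\infty$. This gives $\limsup_n\frac1nH_{\nu_n}(\A^n)\le h(\mu)$.

By Lemma \ref{ball}, the left side of the proposition is at most
$$h(\mu)+\int g\,d\mu-\frac1N\int\Phi_N\,d\mu+\frac{c_0}N$$
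for every $N\ge N_0$. The measure $\mu$ does not depend on $N$. Letting $N\to\infty$ and using the ergodic decomposition completes the proof.
\end{proof}

\begin{cor}\label{upper}
If $\PP(s,g)<0$ and $P(-g,Z,Q)\le0$, then $\dim_HZ\le s$.
\end{cor}

\begin{proof}
There is $\eps>0$ such that $\HH(Q_n(\omega))\le e^{-S_ng(\omega)-\eps n}$ for all $\omega$ and all large $n$. Hence $\HH(Z)\le\mathcal M(-g-\eps,Z)=0$.
\end{proof}

\section{Bowen's equation for the Hausdorff dimension}

We construct a horseshoe in subsection 4.1 and a random code on it in subsection 4.2. The main theorems are completed in subsection 4.3.

In subsections 4.1 and 4.2, the data $\mu,g,s$ are as in Theorem \ref{thmC}. We write $\Lambda_s=\Lambda_s(\mu)$, and $d_-,d_+$ denote the numbers of negative and positive exponents of $\mu$. The integer $T$ is the word length from two-point regularity if this holds, and from regularity otherwise.

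\subsection{A horseshoe over one control word}
The first lemma is a relative form of Katok's entropy formula \cite{kat80}.

\begin{lem}\label{katok}
For each real $h'<h(\mu)$ there is $\kappa>0$ with the following property. Let $\mu(\Gamma)>0$ and $\eps>0$. Then for infinitely many $N$ there are $\ell\ge e^{Nh'}$ points $p^1,\dots,p^\ell\in\Gamma\cap\sigma^{-N}\Gamma$ with a common control $\omega$ such that $S_Ng(\omega)>N(\int g\,d\mu-\eps)$ and
$$\max_{0\le j<N}|x^i_j-x^{i'}_j|>3\kappa\qquad(i\ne i').$$
\end{lem}

\begin{proof}
Choose $\theta>0$ and a partition $\A$ with null boundaries such that $h(\mu,\A)>h'+2\theta$. Let $V$ be the set of points of $Q$ at distance at most $3\kappa$ from two different atoms. Choose $\kappa$ so small that $\mu(x_0\in V)\log\#\A<\theta$.

Let $\Gamma_N$ be the set of $p\in\Gamma\cap\sigma^{-N}\Gamma$ that satisfy the inequality for $S_Ng$, together with
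$$\mu_\omega(\A^N(p))\le e^{-N(h'+2\theta)},\qquad\#\{0\le j<N:x_j\in V\}\log\#\A\le N\theta.$$
Ergodicity gives $\limsup_N\mu(\Gamma\cap\sigma^{-N}\Gamma)\ge\mu(\Gamma)^2$. By \eqref{smb} and Birkhoff's theorem, $\mu(\Gamma_N)>\mu(\Gamma)^2/2$ for infinitely many $N$.

For such $N$, choose $\omega$ with $\mu_\omega(\Gamma_N)>\mu(\Gamma)^2/2$. Let $p^1,\dots,p^\ell$ be a maximal family in the fibre of $\Gamma_N$ over $\omega$ that is separated as required. The points of this fibre that stay $3\kappa$-close to a given $p^i$ lie in at most $e^{N\theta}$ atoms of $\A^N$. Hence $\mu(\Gamma)^2/2\le\ell e^{-N(h'+\theta)}$, which suffices for large $N$.
\end{proof}

Split the coordinates of $\R^d$ into blocks, one for each distinct exponent $\chi$ of $\mu$, of size equal to its multiplicity. Let $\|z\|$ be the largest Euclidean norm of a block of $z$. Write $z=(z^-,z^+)$ according to the signs of the exponents, and let $B=B^-\times B^+$ be the closed unit ball. A block diagonal matrix $D$ is \emph{$\eps$-adapted} if
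$$e^{\chi-\eps}|v|\le|Dv|\le e^{\chi+\eps}|v|$$
on the block of each $\chi$. A map $f:B\to\R^d$ is \emph{$\eps$-linear} if $f=D+e$, where $D$ is $\eps$-adapted, $\sup\|e\|\le\eps$ and $\operatorname{Lip}(e)\le\eps$.

We always take $\eps<1/2$ so small that the intervals $[e^{\chi-\eps}-\eps,e^{\chi+\eps}+\eps]$ are pairwise disjoint and do not contain $1$. An \emph{orbit} of a sequence $f_0,f_1,\dots$ of $\eps$-linear maps is a sequence $z_j\in B$ with $z_{j+1}=f_j(z_j)$. Parts (1) and (2) below are the usual Hadamard-Perron facts. Part (3) is in the spirit of Ma\~n\'e's volume estimate \cite{ma81}.

\begin{lem}\label{chain}
There is $\theta<1$ such that the following hold for every sequence of $\eps$-linear maps.
\begin{enumerate}
\item For each $a\in B^-$ there is a unique infinite orbit with $z_0^-=a$. Writing $z_0=(a,\gamma(a))$, the map $\gamma$ is $1$-Lipschitz.
\item Fix $a\in B^-$ and $n\ge0$. For each $b\in B^+$ there is a unique orbit $z_0,\dots,z_n$ of the form $z_0=(a,\Theta(b))$, $z_n=(G(b),b)$. The map $G$ is $1$-Lipschitz and $\Theta$ is $\theta^n$-Lipschitz.
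\item For all $y\in\R^{d_+}$, $r>0$ and $t\in[0,d_+]$,
$$\Leb\{b\in B^+:\|\Theta(b)-y\|\le r\}\le2^dr^te^{n(\Lambda_{d_-+t}+2d\eps)}.$$
\end{enumerate}
\end{lem}

\begin{proof}
Write the orbit equations as
$$z_{j+1}^-=D_j^-z_j^-+e_j^-(z_j),\qquad z_j^+=(D_j^+)^{-1}\big(z^+_{j+1}-e_j^+(z_j)\big).$$
With the prescribed boundary values, the right sides define a contraction of the space of sequences in $B$ with the supremum norm. This gives existence and uniqueness.

Let $v_j$ be the difference of two orbits. Let $v_j^f$ be its part in the blocks whose exponents exceed some positive threshold. The choice of $\eps$ gives $\theta<1$ such that
\begin{equation}\label{fast}
\|v_j^f\|=\|v_j\|\quad\Longrightarrow\quad\|v_{j+1}^f\|=\|v_{j+1}\|\ge\theta^{-1}\|v_j\|.
\end{equation}
Taking $v^f=v^+$ proves the Lipschitz bounds in (2). It also proves the bound in (1), since the difference of two infinite orbits is bounded.

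For (3), suppose first that $t=k$ is the total size of the weakest few unstable blocks, possibly all of them. Write $z^+=(z^c,z^f)$ with $z^c\in\R^k$. Fix $b^f$, and consider the orbits from (2) with $z_n^f=b^f$ and $\|z_0^+-y\|\le r$. For two of them, $v_0^-=0$ and $v_n^f=0$. By \eqref{fast}, the first equality gives $\|v_j\|=\|v_j^+\|$, and the second gives $\|v_j^f\|<\|v_j\|$ unless $v_j=0$. Thus $\|v_j\|=\|v_j^c\|$ for all $j$.

Let $S_j\subset\R^k$ be the set of values of $z_j^c$ on these orbits. By the above, $e_j^c(z_j)$ is an $\eps$-Lipschitz function of $z_j^c$. Since $D_j^c$ is expanding, $S_{j+1}$ is the image of $D_j^cS_j$ under a $(1+\eps)$-Lipschitz map. Lebesgue measure is a multiple of the $k$-dimensional Hausdorff measure of our norm, so
$$\Leb(S_{j+1})\le(1+\eps)^k|\det D_j^c|\Leb(S_j)\le e^{\Lambda_{d_-+k}+2d\eps}\Leb(S_j).$$
As $\Leb(S_0)\le(2r)^k$, integration over $b^f$ proves (3) for $t=k$.

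The case $t=0$ is trivial. Between two consecutive values treated so far, $t\mapsto\Lambda_{d_-+t}$ is affine. So the general case follows by taking a weighted geometric mean.
\end{proof}

\begin{prop}\label{horse}
For every small $\eps>0$ there are $\kappa>0$, an arbitrarily large $N\ge T$, an integer $\ell\ge e^{N(h(\mu)-\eps)}$, non-degenerate closed cubes $V_j\subset U$ with $V_{j+N}=V_j$, and affine isomorphisms $\Psi_{i,j}$ of $\R^d$ $(1\le i\le\ell,\ 0\le j\le N)$ with the following properties.
\begin{enumerate}
\item All $\Psi_{i,0}$ and $\Psi_{i,N}$ are equal to one map $\Psi$, and $\Psi_{i,j}(B)\subset Q$.
\item The map $\Psi_{i,j+1}^{-1}\circ F_u\circ\Psi_{i,j}$ is $\eps$-linear for $j<N$ and $u\in V_j$.
\item If $i\ne i'$, then $\dist(\Psi_{i,j}(B),\Psi_{i',j}(B))\ge\kappa$ for some $j<N$.
\item $S_Ng\ge N(\int g\,d\mu-\eps)$ on $V_0\times\dots\times V_{N-1}$.
\item For every $j$, all words in $V_j\times\dots\times V_{j+T-1}$ are regular. They belong to $\mathcal R_\kappa$ if $\varSigma$ is two-point regular.
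\end{enumerate}
If $h(\mu)=0$, we can take $\ell=1$.
\end{prop}

\begin{proof}
Take $\kappa$ from Lemma \ref{katok} for $h'=h(\mu)-\eps$, and put $\eps'=\eps/4$. The Oseledets-Pesin reduction theorem \cite[Theorem S.2.10]{km95} gives a measurable map $\Xi:L\to GL(d,\R)$ such that, for almost every $p$, the matrix $\Xi(\sigma p)^{-1}A^1(p)\Xi(p)$ is $\eps'$-adapted and $\frac1{|j|}\log\|\Xi(\sigma^jp)^{\pm1}\|\to0$ as $|j|\to\infty$. So there are $l\ge1$ and a set $\Gamma_0\subset\operatorname{supp}\mu$ of positive measure such that, for $p\in\Gamma_0$, the reduction holds along the whole orbit and
$$\|\Xi(\sigma^jp)^{\pm1}\|\le le^{\eps'|j|}\qquad(j\in\Z).$$

Choose first a small $\rho>0$, and then a subset $\Gamma\subset\Gamma_0$ of positive measure on which $x_0$ and $\Xi$ have small oscillation. The required smallness is specified below and does not depend on $N$. Lemma \ref{katok} gives $N\geq\max\{T,2\}$, a control $\omega$ and points $p^1,\dots,p^\ell$. If $h(\mu)=0$, keep only one of them. Put $m_j=\min\{j,N-j\}$ and
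$$\tilde\Psi_{i,j}(z)=x^i_j+\rho e^{-3\eps'm_j}\Xi(\sigma^jp^i)z.$$
Since $p^i$ and $\sigma^Np^i$ lie in $\Gamma_0$, we have $\|\Xi(\sigma^jp^i)^{\pm1}\|\le le^{\eps'm_j}$.

The set $\tilde\Psi_{i,j}(2B)$ lies within $2l\rho$ of $x_j^i$. The map $\tilde\Psi_{i,j+1}^{-1}\circ F_{\omega_j}\circ\tilde\Psi_{i,j}$ fixes $0$, and its derivative there is $\eps$-adapted. Its second derivative on $2B$ is at most $Cl^3\rho$, where $C$ depends only on $F$, $Q$ and $U$. Choose $\rho$ so small that $2l\rho<\kappa$, that $\tilde\Psi_{i,j}(2B)\subset Q$, and that these maps are $\eps/4$-close to their linear parts in $C^1(2B)$.

Fix $p_*\in\Gamma$ and put $\Psi(z)=x_0(p_*)+\rho\,\Xi(p_*)z$. Let $\Psi_{i,j}=\tilde\Psi_{i,j}$ for $0<j<N$, and $\Psi_{i,0}=\Psi_{i,N}=\Psi$. The affine maps $\tilde\Psi_{i,0}^{-1}\circ\Psi$ and $\Psi^{-1}\circ\tilde\Psi_{i,N}$ tend to the identity, uniformly in $i$ and $N$, as the oscillation on $\Gamma$ tends to $0$. If it is small enough, then (1) and (3) hold, and (2) holds for $u=\omega_j$ with an error of $C^1$ norm at most $\eps/2$.

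It follows that (2) and (4) hold for all words in a neighborhood of $(\omega_0,\dots,\omega_{N-1})$ in $U^N$. The words in $(\operatorname{int}U)^N$ whose cyclic subwords of length $T$ are all regular form an open dense subset of $U^N$. If $\varSigma$ is two-point regular, the same is true with $\mathcal R_\kappa$. So this neighborhood contains a cube $V_0\times\dots\times V_{N-1}$ that satisfies (5).
\end{proof}

\subsection{A random tree code}
Apply Proposition \ref{horse}, with $\ell=1$ if $h(\mu)=0$, and put
$$M=\max\big\{1,\lfloor e^{N(\int g\,d\mu-\eps)}\rfloor\big\}.$$
If $\Lambda_s>0$, we choose $\eps$ with $\Lambda_s+(2d+3)\eps<h(\mu)+\int g\,d\mu$, and $N$ with $e^{N\eps}>2$. Then
\begin{equation}\label{count}
\ell M>e^{N(\Lambda_s+2d\eps)}.
\end{equation}

A \emph{code} is a sequence $c=(i_n,k_n)_{n\ge0}$ in $\{1,\dots,\ell\}\times\{1,\dots,M\}$ with $(i_0,k_0)=(1,1)$. Only the symbols $k_n$ will affect the control. For each time $\tau=nN+j$ with $0\le j<N$, and each word $k_0\cdots k_n$, let $\xi(\tau;k_0\cdots k_n)$ be uniformly distributed on $V_j$. All these random variables are independent. To a code $c$ we attach
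$$u_\tau=\xi(\tau;k_0\cdots k_n),\qquad\Psi_\tau=\Psi_{i_n,j},\qquad f_\tau=\Psi_{\tau+1}^{-1}\circ F_{u_\tau}\circ\Psi_\tau.$$
The maps $f_\tau$ are $\eps$-linear. Let $\gamma_c:B^-\to B^+$ be given by Lemma \ref{chain}(1), and define
$$K=\{\Psi(a,\gamma_c(a)):a\in B^-,\ c\text{ a code}\}.$$
By Lemma \ref{chain}(2), $\gamma_c(a)$ is the uniform limit of the points $\Theta(0)$ as the horizon grows. It is therefore jointly continuous in $(\xi,c,a)$. In particular, $K$ is compact.

The control $(u_\tau)$ keeps $\Psi(a,\gamma_c(a))$ in $Q$ forever. Up to a time $\tau\in(nN,(n+1)N]$, at most $M^n$ control words are used. By Proposition \ref{horse}(4) and $g\ge0$, each of them has $S_\tau g\ge n\log M$. Hence, for every realization of $\xi$,
\begin{equation}\label{rate}
P_{inv}(-g,K,Q)\le0.
\end{equation}

The following transversality estimate is the main step.

\begin{prop}\label{trans}
Suppose that $t=s-d_->0$. There is a constant $C$ such that, for all $a\in B^-$, all $r>0$ and all codes $c,c'$ that first differ at index $n$,
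$$\mathbb P\big(\|\gamma_c(a)-\gamma_{c'}(a)\|\le r\big)\le Cr^te^{nN(\Lambda_s+2d\eps)}.$$
\end{prop}

\begin{proof}
The constants $C$ below may depend on the data of Proposition \ref{horse}, but not on $a,r,c,c',n$. Let $z_\tau$ be the orbit of $(a,\gamma_c(a))$, and let $x_\tau=\Psi_\tau(z_\tau)\in Q$ be the corresponding trajectory. Primes refer to $c'$. Note that $n\geq1$.

We first treat the case where $k_n=k_n'$ and all positive exponents equal one number $\lambda$. The two controls agree before time $(n+1)N$. By Proposition \ref{horse}(3), the trajectories are at least $\kappa$ apart at some time in $[nN,(n+1)N)$. So $\|z_{nN}-z_{nN}'\|\ge1/C$. The first $nN$ maps agree and are $e^{\lambda+2\eps}$-Lipschitz. Hence
$$\|\gamma_c(a)-\gamma_{c'}(a)\|\ge C^{-1}e^{-nN(\lambda+2\eps)}$$
for every $\xi$. As $\Lambda_s=t\lambda$, the estimate follows. The other cases take three steps.

\emph{Step 1. We choose a window $[\tau_0,\tau_0+T)$, with $0\le\tau_0\le(n+1)N$, in which the two trajectories can be moved independently.} Write $V=V_{\tau_0}\times\dots\times V_{\tau_0+T-1}$.

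If $k_n\ne k_n'$, take $\tau_0=nN$. The words $w,w'$ used by $c,c'$ in the window are independent and uniform on $V$. Put $\mathbf w=(w,w')$ and
\begin{align*}
H(y,y',\mathbf w)&=\big(\phi(T,y,w),\phi(T,y',w')\big),\\
\mathcal K&=\{(y,y',\mathbf w):w,w'\in V,\ y\in Q_T(w),\ y'\in Q_T(w')\}.
\end{align*}

If $k_n=k_n'$, then $i_n\ne i_n'$. So $\ell>1$ and $h(\mu)>0$. Since the case of a single positive exponent is settled, $\varSigma$ is two-point regular. Take $j$ from Proposition \ref{horse}(3) for $i_n,i_n'$, and let $\tau_0=nN+j-T$. Both codes use the same word $w$ in the window, and it is uniform on $V$. Put $\mathbf w=w$ and
\begin{align*}
H(y,y',\mathbf w)&=\big(\phi(T,y,w),\phi(T,y',w)\big),\\
\mathcal K&=\{(y,y',w):w\in V,\ y,y'\in Q_T(w),\\
&\hspace{3.2cm}|\phi(T,y,w)-\phi(T,y',w)|\ge\kappa\}.
\end{align*}

In both cases, $\mathcal K$ is compact and contains $(x_{\tau_0},x'_{\tau_0},\mathbf w)$ for every $\xi$. By Proposition \ref{horse}(5), $D_{\mathbf w}H$ has rank $2d$ on $\mathcal K$. Consequently there is $r_*>0$ such that, for all $y,y'$ and all Borel sets $E\subset\R^{2d}$,
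\begin{equation}\label{subm}
\Leb\{\mathbf w:\dist((y,y',\mathbf w),\mathcal K)\le r_*,\ H(y,y',\mathbf w)\in E\}\le C\Leb(E).
\end{equation}
To see this, near a point of $\mathcal K$ complete $(y,y',H)$ to a local coordinate system by adding some coordinates of $\mathbf w$. The change of variables formula, for fixed $y,y'$, gives the bound on a small neighborhood of that point. Finitely many such neighborhoods cover a neighborhood of $\mathcal K$. Only finitely many sets $\mathcal K$ occur, so $r_*$ and $C$ are uniform.

\emph{Step 2. Conditionally on all the variables $\xi$ other than $\mathbf w$, the pair $(b,b')=(z^+_{\tau_0},z'^+_{\tau_0})$ has a density bounded by $C$.}

The conditioning fixes $f_\tau$ and $f_\tau'$ for all $\tau$ outside the window. So it fixes the maps $G,\Theta,G',\Theta'$ of Lemma \ref{chain}(2) for the horizon $\tau_0$, and
$$z_{\tau_0}=(G(b),b),\qquad\gamma_c(a)=\Theta(b),$$
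and likewise for $c'$. Next apply Lemma \ref{chain}(1) to the maps after the window. It shows that $x_{\tau_0+T}\in W$ and $x'_{\tau_0+T}\in W'$, where $W,W'$ do not depend on $\mathbf w$. Each of them is the image, under one of our finitely many charts, of a $1$-Lipschitz graph over $B^-$. For $\eta\le1$, its $\eta$-neighborhood has volume at most $C\eta^{d_+}$.

Fix $b_0,b_0'\in B^+$, and put
$$y=\Psi_{\tau_0}(G(b_0),b_0),\qquad y'=\Psi'_{\tau_0}(G'(b_0'),b_0').$$
These points do not depend on $\mathbf w$ either. Suppose that $\|b-b_0\|\le\eta$ and $\|b'-b_0'\|\le\eta$. Then $(y,y')$ is within $C\eta$ of $(x_{\tau_0},x'_{\tau_0})$. So $(y,y',\mathbf w)$ is within $C\eta$ of $\mathcal K$, and $H(y,y',\mathbf w)$ is within $C\eta$ of $W\times W'$. By \eqref{subm}, this event has conditional probability at most $C\eta^{2d_+}$ for all small $\eta$. Since $b_0,b_0'$ are arbitrary, the claim follows.

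\emph{Step 3.} By Step 2, the conditional probability in question is at most
$$C\Leb\{(b,b')\in B^+\times B^+:\|\Theta(b)-\Theta'(b')\|\le r\}.$$
Apply Lemma \ref{chain}(3) for each fixed $b'$. The result is at most $Cr^te^{\tau_0(\Lambda_s+2d\eps)}$. Since $\tau_0\le(n+1)N$, taking expectations finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmC}]
By \eqref{rate}, only the size of $K$ remains to be checked. If $\Lambda_s=0$, then $s\le d_-$. In this case it suffices that $\Psi^{-1}K$ projects onto $B^-$.

Now let $t=s-d_->0$. Give the codes the uniform Bernoulli measure, and let $\nu_a$ be its image under $c\mapsto\gamma_c(a)$. This measure is carried by the slice $K_a=\{y:\Psi(a,y)\in K\}$. Two independent codes are almost surely different, and they first differ at $n$ with probability at most $(\ell M)^{1-n}$. By Proposition \ref{trans} and \eqref{count},
\begin{equation}\label{corr}
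\mathbb E\int\nu_a(B(y,r))\,d\nu_a(y)\le Cr^t\sum_{n\ge1}(\ell M)^{1-n}e^{nN(\Lambda_s+2d\eps)}\le C'r^t.
\end{equation}
So for each $a$, almost surely $\nu_a$ has finite $t'$-energy for every $t'<t$. By Fubini's theorem we can fix $\xi$ so that this holds for almost every $a\in B^-$. Then $\dim_HK_a\ge t$ for almost every $a$, by \cite[Theorem 8.7]{m95}.

If $d_-=0$, this already says that $\dim_HK\ge s$. Otherwise we use the slicing inequality \cite[Theorem 7.7]{m95},
$$\int^*\mathcal H^{t'}(K_a)\,da\le C\,\mathcal H^{d_-+t'}(K)\qquad(0<t'<t),$$
which gives the same conclusion.

If $s=d$, then \eqref{corr} and Fatou's lemma show that, almost surely,
$$\liminf_{r\to0}r^{-d_+}\nu_a(B(y,r))<\infty\quad\text{for $\nu_a$-a.e. }y.$$
This implies that $\nu_a$ is absolutely continuous \cite[Theorem 2.12]{m95}. So we can fix $\xi$ with $\Leb(K_a)>0$ for almost every $a$, and then $K$ has positive volume.
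\end{proof}

\subsection{Proofs of Theorems \ref{thmA} and \ref{thmB}}
Under the assumptions of Theorem \ref{thmA}, Theorem \ref{thmC} applies to every $\mu\in\E$.

\begin{proof}[Proof of Theorem \ref{thmA}]
If $\PP(d,g)>0$, apply Theorem \ref{thmC} with $s=d$. Now suppose that $\PP(d,g)\le0$.

For $s(g)<s\le d$ we have $\PP(s,g)<0$. By Corollary \ref{upper}, $P(-g,Z,Q)\le0$ implies $\dim_HZ\le s(g)$. Since $P\le P_{inv}$, both quantities in the theorem are at most $s(g)$.

For $d_-<s<s(g)$ we have $\PP(s,g)>0$, so $\Lambda_s(\mu)<h(\mu)+\int g\,d\mu$ for some $\mu\in\E$. For $s=d_-$ we have $\Lambda_s(\mu)=0$ for all $\mu\in\E$. Thus Theorem \ref{thmC} gives compact sets $K_j$ with $P_{inv}(-g,K_j,Q)\le0$ and $\dim_HK_j\to s(g)$. Their union attains the maximum.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmB}]
Let $\beta_0$ denote the right side. If $\beta>\beta_0$, then $\Lambda_s(\mu)<h(\mu)+\beta\int\psi\,d\mu$ for some $\mu\in\E$. Theorem \ref{thmC} gives a compact set $K$ with $\dim_HK\ge s$ and $P_{inv}(-\beta\psi,K,Q)\le0$. It has positive volume if $s=d$. By \eqref{bs}, $\dim^{BS}(\psi,K,Q)\le\beta$. If $\psi=1$, then also $h_{inv}(K,Q)\le\beta$.

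If $0\le\beta<\beta_0$, then
$$\PP(s,\beta\psi)\le-(\beta_0-\beta)\min\psi<0,$$
so $s(\beta\psi)<s$. By \eqref{bs} and Theorem \ref{thmA}, every $Z$ with $\dim_HZ\ge s$ has $\dim^{BS}(\psi,Z,Q)>\beta$. It remains to note that $\dim^{BS}\ge0$ on non-empty sets, and that $h_{inv}(Z,Q)\ge\dim^{BS}(1,Z,Q)$.
\end{proof}

For conformal expanding systems, the same equation governs the BS invariance dimension on partitions introduced in \cite{ycyz23}.

\begin{cor}\label{part}
Let $Q$ be a hyperbolic block with $d_-=0$, and let $\varSigma$ be regular on $Q$. Suppose that each $\mu\in\E$ has all its exponents equal, as happens when $d=1$. Then for $\psi\in C(U,\R)$ with $\psi>0$ and for $\beta\ge0$,
$$\sup\{\dim_HZ:\dim^{BS}_{\CC}(\psi,Z,Q')\le\beta\}=s(\beta\psi).$$
The supremum is over all compact controlled invariant sets $Q'\subset Q$, invariant partitions $\CC$ of $Q'$, and non-empty sets $Z\subset Q'$.
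\end{cor}

\begin{proof}
The inequality $\le$ follows from Remark \ref{rempart} and Theorem \ref{thmA}. For the converse, put $g=\beta\psi$ and let $0<s<s(g)$. (If $s(g)=0$, take $s=0$ and use a single map $\Theta_c$ below.) Construct $K$ as above, from a measure with exponent $\lambda$ and with a small $\eps$.

For $\tau=nN$, let $\Theta_c:B\to B$ be the map of Lemma \ref{chain}(2) for the code $c$ and the horizon $\tau$. It multiplies distances by factors between $e^{-\tau(\lambda+2\eps)}$ and $e^{-\tau(\lambda-3\eps)}$. The sets $\Theta_c(B)$ cover $\Psi^{-1}K$, whose lower box dimension is at least $s$. So for large $n$ we can select at least $e^{\tau(s-\eps)(\lambda-3\eps)}$ pairwise disjoint ones. Let $\Psi^{-1}Z$ be the attractor of the selected maps. The standard lower bound for separated bi-Lipschitz contractions \cite[Proposition 9.7]{f03} gives
$$\dim_HZ\ge(s-\eps)\frac{\lambda-3\eps}{\lambda+2\eps}.$$

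Group the first-level pieces of $Z$ by their control words $w\in U^\tau$. This gives at most $M^n$ disjoint compact sets $A_w$, with $\phi(\tau,A_w,w)\subset Z$ and $S_\tau g(w)\ge n\log M$. The set
$$Q'=\bigcup_w\bigcup_{0\le j<\tau}\phi(j,A_w,w)\subset Q$$
is compact and controlled invariant. Each point of $Q'\setminus Z$ is kept in $Q'$ for $\tau$ steps by a subword of some concatenation $ww'$. There are finitely many such subwords, so $\{A_w\}$ extends to an invariant partition $\CC$ of $Q'$.

For each $l$, the set $Z$ is covered by at most $M^{nl}$ cylinders of length $l$, each with $S_{l\tau}g\ge nl\log M$. Hence $\dim^{BS}_{\CC}(\psi,Z,Q')\le\beta$. Finally let $\eps\to0$ and $s\to s(g)$.
\end{proof}

\begin{rem}
Two questions are left open. The random code uses infinitely many control values, and we do not know whether Corollary \ref{part} extends to non-conformal two-point regular systems. Nor do we know whether, for typical systems, the upper bound of section 3 holds without uniform hyperbolicity.
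\end{rem}

\end{document}
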